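\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}

\title[The Sharp Rate for Large Stable Matchings]{The Sharp Rate in the Law of Large Numbers for Large Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A researcher who observes a large part of one stable matching works with outcomes that are dependent through the competition for seats. Schwartz and Song (2024) obtained a law of large numbers for such data when the heterogeneity $\sigma_n$ of the colleges' preferences vanishes faster than $(n\ln (nm))^{-1/2}$, where $n$ and $m$ are the numbers of students and colleges. In the same model, we prove a concentration inequality whose rate is optimal up to an absolute constant, simultaneously in $n$, $m$, $\sigma_n$, the sampling fraction and the number of colleges in the statistic. For fixed $m$ and a full sample the rate is $\sigma_n+n^{-1/2}$, so the exact condition for the law of large numbers is $\sigma_n\to0$. If the college-specific components of a student's priorities are conditionally i.i.d., no condition on $\sigma_n$ is needed, and we find the exact worst-case rate in this case too.
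\end{abstract}

\maketitle

\section{Introduction}

Administrative records often give the assignment of almost every participant in a school choice or college admissions market. Such records describe one realization of one market, in which each student's outcome depends on who else applied. It is therefore not evident that an average over students is close to its expectation, or how close it is.

Schwartz and Song (2024), henceforth SS, studied this question for a stable matching of $n$ i.i.d.\ students with $m$ colleges. Their statistics have the form
\[
\hat\theta=\frac1{n_Z}\sum_{i\in N_Z}\sum_{j\in M_Z}\tau_j(X_i,Z)\,1\{i\text{ is matched with }j\}.
\]
Here $N_Z$ is a sample of $n_Z$ students, each included with probability $\pi_Z$, the set $M_Z$ consists of $m_Z$ colleges, and the $\tau_j$ are bounded functions of observed characteristics. Students may have any preferences. College $j$ ranks student $i$ by a common index plus a college-specific term $\sigma_n\eta_{ij}$. The main theorem of SS is a concentration inequality for $\hat\theta$ with the rate
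\begin{equation}\label{old}
(\sigma_n\vee n^{-5/6})\sqrt{n\ln(nm)}+(n\pi_Z)^{-1/2}.
\end{equation}
This is never faster than $n^{-1/3}$, and it does not tend to zero once $\sigma_n\ge n^{-1/2}$.

The main result of this paper is that the exact worst-case rate in their model is $\min\{1,\nu_n\}$, where
\begin{equation}\label{new}
\nu_n=m_Z\left(\sigma_n\sqrt{\ln\frac{e(m+1)}{m_Z}}+\frac1{\sqrt n}\right)+\frac1{\sqrt{n\pi_Z}}.
\end{equation}
Theorem \ref{upper} is a sub-Gaussian inequality with this rate and explicit constants. Theorem \ref{lower} shows that, for $2\le m\le n$, no part of (\ref{new}) can be improved, not even the logarithm, whichever stable mechanism is used.

For bounded $m_Z$, we thus remove a factor of $\sqrt n$ from the heterogeneity term of (\ref{old}), together with the floor $n^{-1/3}$. With fixed $m$ and a full sample, consistency requires only $\sigma_n\to0$, and the parametric rate holds when $\sigma_n=O(n^{-1/2})$. For growing $m_Z$, our lower bound shows that (\ref{old}) needs a correction: the law of large numbers can fail when $m_Z$ is of order $\sqrt n$, even if all colleges rank the students in the same way.

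We also ask whether strong correlation among the colleges can be dispensed with. In general it cannot, by Theorem \ref{lower}. Suppose, however, that $\eta_{i1},\dots,\eta_{im}$ are i.i.d.\ given the student's type, as in probit and logit specifications. Theorem \ref{iid} shows that for fixed $m$ the law of large numbers then holds uniformly over all $\sigma_n$, all quotas and all distributions of student preferences. The exact worst-case rate is $n^{-1/(2\cdot m!)}$.

Our method starts from a different comparison of markets. SS bound the effect on a college of changing one student by a multiple of a heterogeneity index $k$, and apply McDiarmid's inequality. In effect, this charges $dk$ for changing $d$ students. We show that heterogeneity enters additively: the effect is of order $d$ plus a term that does not depend on $d$. Marton's (1986) coupling turns this into concentration. Extensions of McDiarmid's inequality in a similar spirit are in Combes (2015) and Warnke (2016).

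Apart from SS, the closest work is Azevedo and Leshno (2016). They prove convergence to a fixed continuum economy that has a unique stable matching, and asymptotic normality of cutoffs under smoothness and nonsingularity conditions. See also Agarwal and Somaini (2018), and Grigoryan (forthcoming) for convergence under a richness condition on preferences. We borrow from Azevedo and Leshno the use of cutoffs and the device of looking at the colleges whose cutoffs rise. Our bounds need no limit economy, uniqueness or richness, and they are uniform over the primitives. Vijaykumar (2021) gives finite sample bounds for cutoffs under random serial dictatorship, where all colleges share one lottery. Menzel (2015) and Arnosti (2022) develop approximations for markets with small quotas, and Holzman and Samet (2014) and Wang (2026) bound rank gaps in one-to-one markets with correlated preferences. Our lower bounds exploit the sensitivity of nearly balanced markets, a phenomenon known from Azevedo and Leshno (2016), Ashlagi, Kanoria and Leshno (2017) and Sandholtz and Tai (2026).

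Section 2 sets out the model. Section 3 states the results, explains the method and gives examples. Section 4 concludes, and the appendix contains the proofs.

\section{A College Admissions Model}

\subsection{Two-Sided Matching and Cutoffs}

Let $N=\{1,\dots,n\}$ be the students and $M=\{1,\dots,m\}$ the colleges. Put $M'=M\cup\{0\}$, where $0$ stands for being unmatched. Student $i$ has a strict preference $\succ_i$ on $M'$. College $j$ has an integer quota $q_j\ge1$ and a threshold $c_j\in[-\infty,\infty)$. It ranks students by distinct priority indices $\omega_{ij}$, higher being better, and finds $i$ acceptable if $\omega_{ij}\ge c_j$.

A \emph{matching} is a map $\mu:N\to M'$ with $|\mu^{-1}(j)|\le q_j$ for $j\in M$. College $j$ is \emph{full} if equality holds. The matching is \emph{stable} if no student prefers $0$ to her match, no college has an unacceptable student, and there is no blocking pair. A pair $(i,j)$ \emph{blocks} if $j\succ_i\mu(i)$, $\omega_{ij}\ge c_j$, and $j$ either is not full or has a student with a lower index than $i$.

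Given $p\in[-\infty,\infty)^m$, student $i$ can \emph{afford} $j$ if $\omega_{ij}\ge p_j$, and she can always afford $0$. Let $\chi_i(p)$ be her favorite affordable option. The \emph{cutoffs} of a stable matching $\mu$ are $p_j=\min\{\omega_{ij}:\mu(i)=j\}$ if $j$ is full, and $p_j=c_j$ otherwise. They satisfy
\begin{equation}\label{cut}
p_j\ge c_j\ \text{ for all }j\in M,\qquad \mu(i)=\chi_i(p)\ \text{ for all }i\in N.
\end{equation}
Indeed, $i$ can afford $\mu(i)$, and she would block with any affordable college that she prefers. This representation is standard (Balinski and S\"onmez, 1999; Azevedo and Leshno, 2016).

\subsection{Random Preferences}

We follow SS. The vector $\tilde Z=(Z,\xi)$ collects the observed and unobserved characteristics of the colleges. Student $i$ has a type $S_i$, which includes her observed characteristics $X_i$, and we write $\tilde S_i=(S_i,\eta_{i1},\dots,\eta_{im})$ and $\tilde S=(\tilde S_1,\dots,\tilde S_n)$. All of these are Euclidean random vectors.

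\begin{assumption}\label{a1}
Given $\tilde Z$, the vectors $\tilde S_1,\dots,\tilde S_n$ are i.i.d. The preference $\succ_i$ is a measurable function of $(S_i,\tilde Z)$, the same for all $i$.
\end{assumption}

\begin{assumption}\label{a2}
The priority indices are $\omega_{ij}=\lambda_i+\sigma_n\eta_{ij}$, where $\lambda_i=\lambda(S_i)$ and $\sigma_n>0$. Given $\tilde Z$, each $\omega_{ij}$ has no atoms, so that ties have probability zero. The thresholds are functions of $\tilde Z$.
\end{assumption}

\begin{assumption}\label{a3}
There is $\overline C>0$ such that for all $t\ge0$, $y\in\mathbf R$ and $j\in M$,
\[
\PP\{|\eta_{ij}|>t\mid S_i,\tilde Z\}\le2e^{-t^2/2}
\quad\text{and}\quad
\PP\{|\lambda_i-y|\le t\mid\tilde Z\}\le\overline Ct.
\]
\end{assumption}

The $\eta_{ij}$ may be dependent across colleges, and they may depend on the student's preferences. SS also assume that $\lambda_i$ is bounded, which we do not need.

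\subsection{Generation of Matching Outcomes}

Let $Y_i\in M'$ be the match of student $i$.

\begin{assumption}\label{a4}
The vector $(Y_1,\dots,Y_n)$ is a measurable function of $(\tilde S,\tilde Z)$, and $i\mapsto Y_i$ is a stable matching with probability one.
\end{assumption}

We call such a function a \emph{stable mechanism}. This covers every combination of a mechanism and reporting strategies that SS allow. We do not need their condition that the mechanism ignore students' labels.

\section{The Sharp Law of Large Numbers}

\subsection{The Main Results}

The researcher observes a set $N_Z\subset N$ of size $n_Z$ and uses a nonempty set $M_Z\subset M'$ of size $m_Z$.

\begin{assumption}\label{a5}
(i) $M_Z$ is a function of $\tilde Z$. Given $(\tilde S,\tilde Z)$, the indicators $1\{i\in N_Z\}$ are i.i.d.\ with a mean $\pi_Z>0$ that is a function of $\tilde Z$.

(ii) There is $\overline\tau(Z)\ge1$ such that $|\tau_j(x,Z)|\le\overline\tau(Z)$ for all $x$ and $j$.
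\end{assumption}

Write $\phi(x,j)=\tau_j(x,Z)1\{j\in M_Z\}$, and define
\[
\hat\theta=\frac1{n_Z}\sum_{i\in N_Z}\phi(X_i,Y_i),\qquad
\bar\theta=\frac1n\sum_{i\in N}\phi(X_i,Y_i),\qquad
\theta=\E[\bar\theta\mid\tilde Z],
\]
with $\hat\theta=0$ if $n_Z=0$. When the mechanism ignores labels, $\theta$ is the target parameter of SS. Throughout, $\Lambda=\ln(e(m+1)/m_Z)\ge1$.

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{a1}--\ref{a4} and \ref{a5} hold, and let
\[
\kappa_n=48\,m_Z\left(\overline C\sigma_n\sqrt\Lambda+\frac4{\sqrt n}\right).
\]
Then, for all $n,m\ge1$ and all $t>0$,
\[
\PP\left\{|\hat\theta-\theta|\ge\overline\tau(Z)(\kappa_n+2t)\mid\tilde Z\right\}
\le2\exp\left(-\frac{nt^2}{50m_Z^2}\right)+2\exp\left(-\frac{n\pi_Zt^2}5\right).
\]
\end{theorem}

Integrating over $t$ and using $|\hat\theta-\theta|\le2\overline\tau(Z)$ gives the rate (\ref{new}).

\begin{corollary}\label{rate}
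Under the conditions of Theorem \ref{upper}, there is a constant $C$ depending only on $\overline C$ such that $\E[|\hat\theta-\theta|\mid\tilde Z]\le C\,\overline\tau(Z)\min\{1,\nu_n\}$.
\end{corollary}

The next theorem shows that this bound is attained.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $2\le m\le n$, $1\le m_Z\le m+1$, $\sigma_n>0$ and $\pi_Z\in(0,1]$. Then there are a market and a statistic with these parameters, satisfying Assumptions \ref{a1}--\ref{a3} and \ref{a5} with $\tilde Z$ nonrandom, $\lambda_i$ uniform on $[0,1]$, $\overline C=2$ and $\overline\tau=1$, such that under every stable mechanism
\[
\E|\hat\theta-\theta|\ge c\min\{1,\nu_n\}.
\]
\end{theorem}

For bounded statistics, convergence in mean and in probability are equivalent. Hence, for $2\le m\le n$, the law of large numbers holds uniformly over the model if and only if $\nu_n\to0$.

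In particular, take $\sigma_n=n^{-5/6}$, $\pi_Z=1$ and $m=m_Z=\lceil\sqrt n\rceil$. Then (\ref{old}) tends to zero, while $\hat\theta-\theta$ need not. So Theorem 3.1 and Corollary 3.1 of SS do not hold as stated for unrestricted $m_Z$.\footnote{Statement numbers refer to the arXiv text. Lemma 3.3 of SS concerns one college. In the proof of their Lemma 3.4 it is applied to a sum over $M_Z$ without a factor $m_Z$. This affects only constants when $m_Z$ is bounded. The market in Step 2 of our proof of Theorem \ref{lower}, run with deferred acceptance, also meets their conditions on labels and on the support of $\lambda_i$.}

The restriction on $\sigma_n$ disappears under the following specification.

\begin{assumption}\label{a6}
Given $(S_i,\tilde Z)$, the variables $\eta_{i1},\dots,\eta_{im}$ are i.i.d. Their common distribution may depend on $(S_i,\tilde Z)$.
\end{assumption}

\begin{theorem}\label{iid}
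For each $m\ge2$ there are constants $C_m,c_m>0$, depending only on $m$, for which the following hold.

(i) Under Assumptions \ref{a1}, \ref{a2}, \ref{a4}, \ref{a5} and \ref{a6}, for all $n$ and all $\sigma_n$,
\[
\E[|\hat\theta-\theta|\mid\tilde Z]\le C_m\overline\tau(Z)\left(n^{-1/(2\cdot m!)}+(n\pi_Z)^{-1/2}\right).
\]

(ii) For all large $n$ there are a market and a statistic satisfying Assumptions \ref{a1}--\ref{a3}, \ref{a5} and \ref{a6}, with $\overline C=2$ and $\sigma_n=m_Z=\pi_Z=\overline\tau=1$, such that under every stable mechanism $\E|\hat\theta-\theta|\ge c_mn^{-1/(2\cdot m!)}$.
\end{theorem}

\subsection{Discussion}

Theorem \ref{upper} rests on a deterministic comparison. Fix a width $w>0$. For a realized market, put $\rho_{ij}=|\omega_{ij}-\lambda_i|$ and
\begin{align*}
H&=\sup_{y\in\mathbf R}\left|\{i\in N:|\lambda_i-y|\le w\}\right|,\\
T&=\sum_{j\in M}\sup_{y\in\mathbf R}T_j(y),\qquad
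T_j(y)=\sum_{i\in N}\frac{\rho_{ij}}w\,1\{\rho_{ij}>w,\ |\lambda_i-y|\le\rho_{ij}\}.
\end{align*}
The quantity $H$ measures how crowded the common index is at scale $w$. The quantity $T$ accounts for priorities that lie farther than $w$ from the common index.

\begin{lemma}[Additive Bounded Difference]\label{add}
Consider two markets with $n$ students and the same quotas and thresholds. Suppose that $(\succ_i,\lambda_i,\omega_{i1},\dots,\omega_{im})$ is the same in both for all $i$ in a set $I$ of size $n-d$. Let $\mu$ and $\mu'$ be stable matchings of the two markets. Then, for every $R\subset M'$ of size $r$,
\[
\left|\{i\in I:\mu(i)\ne\mu'(i),\ \{\mu(i),\mu'(i)\}\cap R\ne\varnothing\}\right|\le4rd+8rH+4T,
\]
where $H$ and $T$ may be computed in either market.
\end{lemma}

The idea is to place the colleges whose cutoffs rise on a line, each at its new cutoff. The students who become worse off move along this line. The colleges to the right of a point $x$ end up full, so the leftward flow across $x$ exceeds the rightward flow by at most $d$. A student who moves rightward has one priority below $x$ and another above it, and few students are of this kind. Thus the flow across $x$ is small, however long the individual rejection chains may be.

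The second ingredient converts an additive bound into concentration. Let $d(x,y)$ be the number of coordinates $i$ with $x_i\ne y_i$.

\begin{lemma}\label{marton}
Let $W=(W_1,\dots,W_n)$ consist of independent random vectors. Let $g$ be bounded and measurable, let $\Gamma\ge0$ be measurable, and let $L>0$. Suppose that $|g(x)-g(y)|\le L\,d(x,y)+\Gamma(y)$ for all $x,y$ in a set that contains $W$ almost surely. Then, for all $t>0$,
\[
\PP\{|g(W)-\E g(W)|\ge\E\Gamma(W)+t\}\le2\exp\left(-\frac{2t^2}{nL^2}\right).
\]
\end{lemma}

The error $\Gamma$ enters only through its mean and is not multiplied by $\sqrt n$. This is the source of the gain over (\ref{old}). The next example indicates why a term of order $\sigma_n$ remains.

\begin{example}\label{two}
There are two colleges with $q$ seats each, and two groups of students, each of expected size $q$. All matches are acceptable. Group $s$ prefers college $s$, but college $s$ ranks the other group higher. Such priorities can be generated with $q$ of order $n\sigma_n$, by placing both groups in an interval of $\lambda$ of length of order $\sigma_n$.

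If the groups together have fewer than $2q$ members, some college has a vacancy, and all but $O_P(\sqrt q)$ of them get their first choice. If they have more than $2q$ members, someone is unmatched, and all but $O_P(\sqrt q)$ of them get their second choice. Each case has probability close to $1/2$. $\square$
\end{example}

Independent copies of this example would partly cancel. To obtain the factor $m_Z$ in Theorem \ref{lower}, we link many colleges in one cycle, so that they all switch together.

\subsection{Examples}

In these examples, the conditions of Theorem \ref{upper} hold with $\overline C$ fixed.

\subsubsection{Individual Matching Probabilities}
Take $M_Z=\{j\}$ and $\tau_j=1\{X_i\in A\}$. For any number of colleges, the sample frequency of $\{X_i\in A,\,Y_i=j\}$ differs from its target by
\[
O_P\left(\sigma_n\sqrt{\ln(m+1)}+(n\pi_Z)^{-1/2}\right).
\]
With $m$ fixed and $\sigma_n=n^{-1/2}$, this is the rate of an i.i.d.\ sample, whereas (\ref{old}) diverges.

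\subsubsection{Matching Probability on Characteristics}
Take $M_Z=M$ and $\tau_j=1\{X_i\in A,\,Z_j\in A'\}$, where $Z_j$ is the observed characteristic of college $j$. Then $\Lambda$ is bounded, and the error is $O_P(m\sigma_n+m/\sqrt n+(n\pi_Z)^{-1/2})$.

\subsubsection{Conditional Matching Probabilities}
Let $m$ be fixed and $X_i\in\mathbf R^k$, and let $\mathcal K$ be a bounded kernel with bandwidth $h$. The kernel estimator of $\PP\{Y_i=j\mid X_i=x,\tilde Z\}$ has numerator $h^{-k}\hat\theta$, with $M_Z=\{j\}$ and $\tau_j=\mathcal K((X_i-x)/h)$. Its denominator does not involve the matching. By Corollary \ref{rate},
\[
h^{-k}(\hat\theta-\theta)=O_P\left(h^{-k}\sigma_n+h^{-k}(n\pi_Z)^{-1/2}\right).
\]
So the bandwidth condition $(\sigma_n\vee n^{-5/6})\sqrt{n\ln n}=o(h^k)$ of SS can be replaced by $\sigma_n=o(h^k)$.

\section{Conclusion}

We have determined, up to a constant, how far an average over a large stable matching can lie from its mean in the model of SS. With a fixed number of colleges, vanishing heterogeneity of priorities is sufficient for the law of large numbers, and it is necessary unless the model is restricted further. Conditionally i.i.d.\ priorities are one such restriction. Our rates are worst-case rates, and a particular market may converge faster. A distribution theory that is valid uniformly over the model remains open.

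\section{Appendix: Proofs}

All arguments are conditional on $\tilde Z$, which we suppress. We divide $\phi$ by $\overline\tau(Z)$, so that $|\phi|\le1$, and write $\sigma=\sigma_n$.

For two vectors $p,p'$, let $U=\{j\in M:p'_j>p_j\}$. Call student $i$ a \emph{loser} if $\chi_i(p)\succ_i\chi_i(p')$, and a \emph{winner} if the reverse holds.

\begin{lemma}\label{basic}
(i) If $i$ is a loser and $j=\chi_i(p)$, then $j\in U$ and $\omega_{ij}<p'_j$.

(ii) If $\chi_i(p')\in U$ and $\chi_i(p)\ne\chi_i(p')$, then $i$ is a loser.

(iii) If $p,p'$ are the cutoffs of stable matchings $\mu,\mu'$ in markets with the same thresholds, then every college in $U$ is full under $\mu'$.
\end{lemma}

\begin{proof}
In (i), $j$ is affordable at $p$ and not at $p'$, so $j\neq0$ and $p_j\le\omega_{ij}<p'_j$. In (ii), $\chi_i(p')$ is affordable at $p$ and is not chosen there. In (iii), $p'_j>p_j\ge c_j$.
\end{proof}

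\begin{proof}[Proof of Lemma \ref{add}]
Let $p,p'$ be the cutoffs of $\mu,\mu'$. By (\ref{cut}), each $i\in I$ with $\mu(i)\ne\mu'(i)$ is a loser or a winner. We show that at most $2rd+4rH+2T$ losers in $I$ have $\mu(i)\in R$ or $\mu'(i)\in R$. Only the contributions of students in $I$ to $H$ and $T$ will be used. Exchanging the two markets therefore gives the same bound for winners. Below, losers are always taken from $I$.

\emph{Step 1: flows.} Let $V\subset U$. By Lemma \ref{basic}(iii),
\[
|\mu^{-1}(V)\cap I|\le\sum_{j\in V}q_j=|\mu'^{-1}(V)|\le|\mu'^{-1}(V)\cap I|+d.
\]
Subtracting the students of $I$ who are in $V$ under both matchings gives
\begin{equation}\label{flow}
|\{i\in I:\mu(i)\in V,\ \mu'(i)\notin V\}|\le|\{i\in I:\mu(i)\notin V,\ \mu'(i)\in V\}|+d.
\end{equation}
By Lemma \ref{basic}(i) and (ii), the students counted on the right are losers with $\mu(i)\in U$. Taking $V=U$, we find that at most $d$ losers have $\mu'(i)\notin U$.

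For a loser $i$, let $a_i=p'_{\mu(i)}$. Let $b_i=p'_{\mu'(i)}$ if $\mu'(i)\in U$, and $b_i=-\infty$ otherwise. She crosses $x\in\mathbf R$ \emph{upward} if $a_i\le x<b_i$, and \emph{downward} if $b_i\le x<a_i$. Let $u(x)$ be the number of losers who cross $x$ upward. By (\ref{flow}) with $V=\{j\in U:p'_j>x\}$, at most $u(x)+d$ losers cross $x$ downward.

\emph{Step 2: cells.} Divide $\mathbf R$ into the cells $(x,x+w]$, $x\in w\mathbf Z$. Mark the cells that contain $p'_j$ for some $j\in R\cap U$. Let $\mathcal X$ be the set of their endpoints, so that $|\mathcal X|\le2|R\cap U|$. Call a loser \emph{internal} if $a_i$ and $b_i$ lie in the same marked cell, and let $J$ be the number of internal losers.

Consider a loser with $\mu(i)\in R$ or $\mu'(i)\in R$. Either $\mu'(i)\in R\setminus U$, or one of $a_i,b_i$ lies in a marked cell. In the latter case she is internal or crosses a point of $\mathcal X$. By Step 1, the number of these losers is at most
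\[
d\,|R\setminus U|+J+\sum_{x\in\mathcal X}(2u(x)+d)\le2rd+2\Big(J+\sum_{x\in\mathcal X}u(x)\Big).
\]

\emph{Step 3: counting.} It remains to show that $J+\sum_{x\in\mathcal X}u(x)\le2rH+T$. The left side counts the pairs $(i,x)$, $x\in\mathcal X$, of two kinds: $i$ crosses $x$ upward, or $i$ is internal and $x$ is the endpoint of her cell nearest to $\lambda_i$ (the lower one in a tie). No pair is of both kinds. At most $|\mathcal X|H\le2rH$ pairs have $|\lambda_i-x|\le w$.

For the other pairs, fix $i$ and let $j=\mu(i)$ and $k=\mu'(i)$, both of which are in $U$. Suppose that $x>\lambda_i+w$. Then $x<b_i$. (For an internal loser, this is because $x$ must be the lower endpoint.) Hence
\[
\lambda_i+w<x<p'_k\le\omega_{ik}.
\]
It follows that $\rho_{ik}>w$ and $|\lambda_i-p'_k|\le\rho_{ik}$, and that $x$ lies in a fixed interval of length $\rho_{ik}-w$. There are at most $\rho_{ik}/w$ such points $x\in w\mathbf Z$, and this is the summand of $i$ in $T_k(p'_k)$.

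If $x<\lambda_i-w$, then likewise $a_i\le x$, so that $\omega_{ij}<p'_j\le x<\lambda_i-w$. The number of such $x$ is at most the summand of $i$ in $T_j(p'_j)$. Since $j\ne k$, no summand is used twice. The pairs with $|\lambda_i-x|>w$ therefore number at most $\sum_{j\in U}T_j(p'_j)\le T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{marton}]
We use Marton's transportation inequality (Marton, 1986; Boucheron, Lugosi and Massart, 2013, Theorem 8.2) in the following form. If $P$ is a product of $n$ probability measures and $P(A)>0$, there is a coupling of $W\sim P$ and $W'\sim P(\cdot\mid A)$ with
\[
\E\,d(W',W)\le\sqrt{(n/2)\ln(1/P(A))}.
\]
Take $A=\{g\ge\E g(W)+\E\Gamma(W)+t\}$. If $P(A)>0$, then
\[
\E\Gamma(W)+t\le\E[g(W')-g(W)]\le L\sqrt{(n/2)\ln(1/P(A))}+\E\Gamma(W).
\]
Hence $P(A)\le\exp(-2t^2/(nL^2))$. The same argument applies to $-g$.
\end{proof}

We will use the following standard maximal inequality several times.

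\begin{lemma}\label{max}
Let $(A_i,B_i,B'_i)$, $i\in N$, be i.i.d.\ with $B_i\le B'_i$ and $\E A_i^2<\infty$. Then
\begin{gather}
\E\sup_y\Big|\sum_i\big(A_i1\{B_i\le y\}-\E[A_i1\{B_i\le y\}]\big)\Big|\le4\sqrt{n\E A_1^2},\label{m1}\\
\E\sup_y\sum_iA_i1\{B_i\le y\le B'_i\}\le n\sup_y\E[A_11\{B_1\le y\le B'_1\}]+8\sqrt{n\E A_1^2}.\label{m2}
\end{gather}
\end{lemma}

\begin{proof}
By symmetrization, the left side of (\ref{m1}) is at most $2\E\sup_y|\sum_ie_iA_i1\{B_i\le y\}|$, where the $e_i$ are independent random signs. Given the data, these sums are partial sums of the $e_iA_i$, taken in the order of the $B_i$. Doob's $L^2$ inequality bounds the conditional mean of their maximum by $2(\sum_iA_i^2)^{1/2}$, and Jensen's inequality gives (\ref{m1}). The proof also works with $1\{B_i<y\}$. For (\ref{m2}), write $1\{B_i\le y\le B'_i\}=1\{B_i\le y\}-1\{B'_i<y\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
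Let $r=m_Z$, $v=2\sqrt\Lambda\ge2$ and $w=\sigma v$. By (\ref{m2}) and Assumption \ref{a3},
\[
\E H\le\overline Cwn+8\sqrt n.
\]

To bound $\E T$, let $\zeta\ge0$ be independent of $\lambda_1$, with $\PP\{\zeta>t\}=\min\{1,2e^{-t^2/2}\}$. Integration by parts gives
\[
\beta^2\equiv\E[(\zeta/v)^21\{\zeta>v\}]=(2+4v^{-2})e^{-v^2/2}\le3e^{-2\Lambda}\le\Big(\frac r{m+1}\Big)^2.
\]
Given $S_1$, the variable $\rho_{1j}$ is stochastically dominated by $\sigma\zeta$. So $A_1=(\rho_{1j}/w)1\{\rho_{1j}>w\}$ has $\E A_1^2\le\beta^2$. Moreover, each summand of $T_j(y)$ is nondecreasing in $\rho_{ij}$, so
\[
\E T_j(y)\le n\E[(\zeta/v)1\{\zeta>v\}1\{|\lambda_1-y|\le\sigma\zeta\}]\le n\E[(\zeta/v)1\{\zeta>v\}\overline C\sigma\zeta]=\overline Cwn\beta^2.
\]
By (\ref{m2}), and since $\beta\le1$ and $m\beta\le r$,
\[
\E T\le m(\overline Cwn\beta^2+8\beta\sqrt n)\le r(\overline Cwn+8\sqrt n).
\]

Now take two realizations of $\tilde S$ that have no ties, yield stable matchings and differ in $d$ students. By Lemma \ref{add} with $R=M_Z$, their values of $\bar\theta$ differ by at most
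\[
\frac2n(d+4rd+8rH+4T)\le\frac{10r}n\,d+\Gamma,\qquad\Gamma=\frac{16rH+8T}n.
\]
We have $\E\Gamma\le24r(\overline Cw+8n^{-1/2})=\kappa_n$. Lemma \ref{marton} yields
\begin{equation}\label{market}
\PP\{|\bar\theta-\theta|\ge\kappa_n+t\}\le2\exp(-nt^2/(50r^2)).
\end{equation}

Given $\tilde S$ and $n_Z$, the set $N_Z$ is a uniformly chosen subset of size $n_Z$. Hoeffding's (1963) inequality for sampling without replacement bounds the conditional probability of $|\hat\theta-\bar\theta|\ge t$ by $2\exp(-n_Zt^2/2)$, and this bound is trivial for $n_Z=0$. For $t\le2$ we have $1-e^{-t^2/2}\ge t^2/5$. Averaging over the binomial variable $n_Z$ gives
\begin{equation}\label{sample}
\PP\{|\hat\theta-\bar\theta|\ge t\}\le2\big(1-\pi_Z(1-e^{-t^2/2})\big)^n\le2\exp(-n\pi_Zt^2/5).
\end{equation}
For $t>2$ the probability is zero. The theorem follows from (\ref{market}) and (\ref{sample}).
\end{proof}

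The lower bounds share some conventions. We take $S_i=X_i=\lambda_i$ uniform on $[0,1]$. All thresholds are zero and all priorities are nonnegative, so every student is acceptable. A student's \emph{list} consists of the colleges that she prefers to $0$, in order. Colleges that are not mentioned are on no list. We pad $M_Z$ to the required size with elements for which $\tau_j=0$. The tail condition in Assumption \ref{a3} is automatic for $t\le1$, because $2e^{-1/2}>1$. Finally, for $a>b$,
\begin{equation}\label{gap}
\PP\{\bar\theta\ge a\}\ge\gamma\ \text{ and }\ \PP\{\bar\theta\le b\}\ge\gamma
\quad\text{imply}\quad\E|\bar\theta-\theta|\ge\gamma(a-b)/2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $r=m_Z$. It suffices to construct, for each of the three terms of $\nu_n$, a market whose error is at least a constant times the minimum of that term and $1$. In Steps 1 and 2 we set $\eta_{ij}=\lambda_i$, so that all colleges rank by $\lambda_i$.

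\emph{Step 1: the term $(n\pi_Z)^{-1/2}$.} Everyone lists only college 1, with $q_1=n$ and $\tau_1=1\{X_i\le1/2\}$. Then $\theta=1/2$. Khintchine's inequality gives $\E[|\hat\theta-\theta|\mid n_Z]\ge\frac14(1+n_Z)^{-1/2}$. By Jensen's inequality, $\E|\hat\theta-\theta|\ge\frac14(1+n\pi_Z)^{-1/2}$.

This proves the theorem if $n\pi_Z<1$, so assume $n\pi_Z\ge1$. Since $\E[\hat\theta\mid\tilde S,n_Z]=\bar\theta$ when $n_Z\ge1$, in any market
\[
\E|\hat\theta-\theta|\ge\PP\{n_Z\ge1\}\,\E|\bar\theta-\theta|\ge\tfrac12\E|\bar\theta-\theta|.
\]
We may therefore work with $\bar\theta$.

\emph{Step 2: the term $r/\sqrt n$.} Let $\epsilon=10^{-6}$ and $k=\min\{r,m,\lfloor\epsilon\sqrt n\rfloor\}$. For large $n$, $k\ge\frac12\min\{r,\epsilon\sqrt n\}$. Everyone lists $1,2,\dots,k$. Let $q_1=\lceil n/2\rceil$ and $q_j=\lceil\sqrt n\rceil$ for $2\le j\le k$. For $j\le k$, put
\[
x_j=1-\frac{q_1+\dots+q_j}n,\qquad\tau_j=1\{X_i<x_j\},\qquad D_j=n(1-x_j)-|\{i:\lambda_i\ge x_j\}|.
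\]
The only stable matching fills colleges $1,\dots,k$ in decreasing order of $\lambda_i$. Hence $n\bar\theta=\sum_{j\le k}\min\{q_j,D_j^+\}$.

By the central limit theorem, each of the events $D_1\ge\sqrt n/2$ and $D_1\le-\sqrt n/2$ has probability at least $0.15$ for large $n$. Inequality (\ref{m1}), with $A_i=1\{x_k\le\lambda_i<x_1\}$ and $B_i=-\lambda_i$, gives $\E\max_j|D_j-D_1|\le4\sqrt{2\epsilon n}$. So this maximum exceeds $\sqrt n/4$ with probability below $0.05$. Each of the events $\bar\theta\ge k/(4\sqrt n)$ and $\bar\theta=0$ thus has probability at least $0.1$, and (\ref{gap}) applies.

\emph{Step 3: the term $r\sigma\sqrt\Lambda$.} Let $\delta_0=\min\{\sigma\sqrt\Lambda,1/r\}$. We need an error of order $r\delta_0$. If $\delta_0<10^6n^{-1/2}$, Step 2 provides it, so assume the contrary. Define
\[
k=\lceil r/4\rceil,\qquad\ell=\big\lfloor(m/(2k))^{1/4}\big\rfloor,\qquad b=\sqrt{2\ln(2\ell)}-1.
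\]
Since $m\ge2$ and $r\le m+1$, we have $2k\le m$. Hence $1\le\ell\le n^{1/4}$ and $k(\ell+1)\le m$. Also $e(m+1)/r\le3e(2\ell)^4\le(2\ell)^8$, so that $b\ge\frac15\sqrt{\ln(2\ell)}\ge\sqrt\Lambda/15$. Let $Q$ be the largest multiple of $\ell$ not exceeding $n\delta_0/90$, and let $\delta=Q/n$. Then
\begin{equation}\label{par}
Q\ge n\delta_0/180\ge5000\sqrt n,\qquad\sigma b\ge6\delta,\qquad2k\delta\le1/45.
\end{equation}

\emph{The market.} Take the intervals $[(u-1)\delta,u\delta)$ in the cyclic order
\[
u=1,3,\dots,2k-1,\ 2k,2k-2,\dots,2,
\]
and call them $J_1,\dots,J_{2k}$, with indices modulo $2k$. Points of consecutive intervals are less than $3\delta$ apart. Call $s$ \emph{rising} if $J_s$ lies above $J_{s-1}$, and \emph{falling} otherwise. There are $k$ indices of each kind. Form disjoint groups $G_s$ of colleges. For rising $s$, the group has $\ell$ colleges with quota $Q/\ell$. For falling $s$, it has one college with quota $Q$.

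A student with $\lambda_i\in J_s$ is a \emph{native} of $s$. She is \emph{mobile} if $\lambda_i$ is in the lower half of $J_s$. Natives of $s$ list the colleges of $G_s$, and mobile natives then list those of $G_{s+1}$. Other students list nothing. For a mobile native $i$ of $s$, draw $K_i$ uniformly from $G_{s+1}$. This draw is not part of $S_i$. Set
\[
\eta_{ij}=\frac{\lambda_i}{\sigma\vee1}+b\,1\{j=K_i\}
\]
if $i$ is a mobile native of $s$ and $s+1$ is rising, and $\eta_{ij}=\lambda_i/(\sigma\vee1)$ otherwise. Then $0\le\eta_{ij}\le1+b$. For $1\le t<1+b$, we have $\PP\{\eta_{ij}>t\mid S_i\}\le1/\ell\le2e^{-t^2/2}$, so Assumption \ref{a3} holds. The priority $\omega_{ij}$ equals $(1+(\sigma\wedge1))\lambda_i$, plus possibly a bonus $\sigma b$. For the college $j$ of a falling group $G_s$, let $\tau_j=1\{X_i\in J_{s-1}\}$.

\emph{A likely event.} Let $N_s$ and $N_s^-$ be the numbers of natives and mobile natives of $s$. Their means are $Q$ and $Q/2$. Let $\mathcal G$ be the event that
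\begin{enumerate}
\item[(a)] $|\{i:K_i=j\}|\le q_j$ for every college $j$ in the groups;
\item[(b)] $N_s^-\ge Q/4$ for every $s$;
\item[(c)] $|\sum_{u=1}^s(N_u-Q)|\le Q/36$ for $s=1,\dots,2k$.
\end{enumerate}
The count in (a) is binomial with mean $q_j/2$. By Chernoff's bounds, (a) or (b) fails with probability at most $ne^{-Q/(6\ell)}+ne^{-Q/16}$, which tends to zero uniformly. By (\ref{m1}) and (\ref{par}), (c) fails with probability at most $144\sqrt n/Q<0.03$. The sum $\Sigma=\sum_s(N_s-Q)$ is a centered binomial variable with variance at least $Q$. By the Berry--Esseen theorem, each of $\mathcal G\cap\{\Sigma>0\}$ and $\mathcal G\cap\{\Sigma<0\}$ therefore has probability at least $0.4$ for $n\ge n_0$.

\emph{The stable matchings.} On $\mathcal G$, fix any stable matching, and let $y_s$ be the number of mobile natives of $s$ who are not in $G_s$. We claim that
\begin{equation}\label{rec}
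y_s=\min\{N_s^-,\ (y_{s-1}+N_s-Q)^+\}\quad\text{for all }s.
\end{equation}
Let $i$ be a mobile native of $s-1$. Among the students who list $K_i$, only students $i'$ with $K_{i'}=K_i$ can outrank her there. For rising $s$, this is because the bonus is at least $6\delta$. For falling $s$, it is because $J_s$ lies below $J_{s-1}$ and $G_s$ has one college. By (a), she would block with $K_i$ if she were unmatched. So $G_s$ has exactly $y_{s-1}$ students who are not natives of $s$.

All colleges of $G_s$ rank the natives of $s$ by $\lambda_i$. If a native is excluded from $G_s$, stability requires that all these colleges be full and have no native with a lower $\lambda_i$. The excluded natives are thus the lowest $(y_{s-1}+N_s-Q)^+$ ones. This proves (\ref{rec}), and also shows that $n\bar\theta=\sum_{s\text{ falling}}y_{s-1}$.

By (c), the sum of $N_s-Q$ over any arc of the cycle is at most $Q/12$ in absolute value. Suppose that $\Sigma>0$. By (\ref{rec}), $y_s<N_s^-$ implies $y_s\ge y_{s-1}+N_s-Q$. This cannot hold for all $s$, as summing would give $\Sigma\le0$. From any $s$, go back to the most recent index $u$ with $y_u=N_u^-$. We obtain $y_s\ge Q/4-Q/12=Q/6$.

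Suppose that $\Sigma<0$. By (\ref{rec}), $y_s>0$ implies $y_s\le y_{s-1}+N_s-Q$, so some $y_u$ is zero. Going back to the most recent such index gives $y_s\le Q/12$ for all $s$.

Hence $\bar\theta\ge kQ/(6n)$ in the first case and $\bar\theta\le kQ/(12n)$ in the second. Since $kQ/n\ge r\delta_0/720$, (\ref{gap}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iid}(i)]
Let $\Delta$ be the supremum of the absolute difference between the average over $N$ and the expectation, taken over the functions $\phi(X_i,\chi_i(p))$ and $1\{\chi_i(p)=j\}$, for all $p$ and $j\in M$. We first show that
\begin{equation}\label{emp}
\E\Delta\le C'_mn^{-1/2},
\end{equation}
where $C'_m$ depends only on $m$. For $0<\epsilon\le1$ and each $j$, divide $[-\infty,\infty)$ into $\lceil m/\epsilon^2\rceil$ intervals, each of which contains $\omega_{ij}$ with probability at most $\epsilon^2/m$. As $p$ ranges over a product of such intervals, $\chi_i(p)$ is constant outside an event of probability at most $\epsilon^2$. So our functions are covered by $(m+1)\lceil m/\epsilon^2\rceil^m$ brackets of $L^2$ size at most $2\epsilon$. For a class bounded by one, $\sqrt n\,\E\Delta$ is at most an absolute constant times $\int_0^1\sqrt{1+\ln N_{[\,]}(\epsilon)}\,d\epsilon$, where $N_{[\,]}$ is the $L^2$ bracketing number (van der Vaart, 1998, Corollary 19.35). This gives (\ref{emp}).

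Take an independent copy of the market, and mark its quantities with primes. By Jensen's inequality, $\E|\bar\theta-\theta|\le\E|\bar\theta-\bar\theta'|$. Fix both realizations, with cutoffs $p$ and $p'$. Let $P^*$ and $E^*$ refer to a fresh student, whose index we omit. By (\ref{cut}),
\begin{equation}\label{copy}
|\bar\theta-\bar\theta'|\le\Delta+\Delta'+2P^*\{\chi(p)\ne\chi(p')\}.
\end{equation}

We bound the probability that the fresh student is a loser. It is zero if $U$ is empty. Otherwise write $U=\{j_1,\dots,j_u\}$ with $p'_{j_1}\ge\dots\ge p'_{j_u}$, and define
\[
V_s=\{j_1,\dots,j_s\},\qquad\mathcal E_s=\{\chi(p)=j_s,\ \omega_{j_s}<p'_{j_s}\},\qquad F_s=P^*(\mathcal E_s).
\]
By Lemma \ref{basic}(i), she is a loser with probability at most $\sum_sF_s$. For $j\in U$, Lemma \ref{basic}(iii) gives
\[
P^*\{\chi(p)=j\}\le q_j/n+\Delta\le P^*\{\chi(p')=j\}+\Delta+\Delta'.
\]
Let $\gamma=m(\Delta+\Delta')$. Summing over $V_s$ and using Lemma \ref{basic}(i) and (ii), we get
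\begin{equation}\label{out}
P^*\{\chi(p)\in V_s,\ \chi(p')\notin V_s\}\le\gamma+P^*\{\chi(p)\notin V_s,\ \chi(p')\in V_s\}\le\gamma+\sum_{t>s}F_t.
\end{equation}

We next bound the left side from below. Condition on the student's type $S$, which fixes her preference, and let $f=P^*(\mathcal E_s\mid S)$. The event $\mathcal E_s$ depends only on her priorities at $j_s$ and at the colleges she prefers to $j_s$. On $\mathcal E_s$, she cannot afford $j_s$ at $p'$. She also cannot afford a preferred college of $V_s$ at $p$, and hence not at $p'$. Each remaining college $k\in V_s$ has $p'_k\ge p'_{j_s}$, so Assumption \ref{a6} gives
\[
P^*\{\omega_k<p'_k\mid S\}\ge P^*\{\omega_{j_s}<p'_{j_s}\mid S\}\ge f.
\]
There are at most $s-1$ such events $\{\omega_k<p'_k\}$, and together with $\mathcal E_s$ they are conditionally independent. If all of them occur, then $\chi(p')\notin V_s$. The left side of (\ref{out}) is therefore at least $E^*f^s\ge F_s^s$.

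Let $g_s=\min\{1,\gamma+\sum_{t\ge s}F_t\}$ for $1\le s\le u+1$. We have shown that $F_s\le g_{s+1}^{1/s}$, so $g_s\le2g_{s+1}^{1/s}$. Iterating,
\[
g_1\le2^{\sum_{s=0}^{u-1}1/s!}\,g_{u+1}^{1/u!}\le7\gamma^{1/m!}.
\]
This bounds the probability of being a loser and, by symmetry, that of being a winner. By (\ref{copy}) and Jensen's inequality,
\[
\E|\bar\theta-\theta|\le2\E\Delta+28(2m\E\Delta)^{1/m!}.
\]
Combining this with (\ref{emp}) and the integral of (\ref{sample}) over $t$ proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{iid}(ii)]
Define $\epsilon_{m+1}=n^{-1/2}$, and define $\epsilon_m,\dots,\epsilon_1>0$ by $\epsilon_{k+1}=4\epsilon_k^k$. Then $\epsilon_k$ is of exact order $n^{-(k-1)!/(2\cdot m!)}$. In particular, all $\epsilon_k$ tend to zero and $\sqrt n\,\epsilon_1\to\infty$.

\emph{The market.} Every quota is $q=\lfloor n/(2m)\rfloor$. For $k\le m$, a student is of \emph{class $k$} if $(k-1)q/n\le\lambda_i<kq/n$. She lists
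\[
k,\ 1,2,\dots,k-1,\ k+1,
\]
with the last entry omitted if $k=m$. Other students list nothing. Fix disjoint nondegenerate closed intervals $I_0,I_1,\dots,I_m$ in $[0,1]$, in decreasing order. Given her type, a class $k$ student has i.i.d.\ priorities. Each is \emph{low} (uniform on $I_k$) with probability $\epsilon_k$, and \emph{high} (uniform on $I_0$) otherwise. Other students have i.i.d.\ high priorities. With $\sigma=1$ and $\eta_{ij}=\omega_{ij}-\lambda_i\in[-1,1]$, all the assumptions hold. Take $M_Z=\{1\}$ and $\tau_1=1\{X_i\ge q/n\}$. Then $n\bar\theta$ counts the students at college 1 who are not of class 1.

Let $N_k$ be the size of class $k$. By the multinomial central limit theorem, the probabilities of
\[
\mathcal A_-=\{N_k<q\text{ for all }k\},\qquad\mathcal A_+=\{\sqrt n\le N_k-q\le2\sqrt n\text{ for all }k\}
\]
are bounded away from zero for large $n$. Fix any stable matching, with cutoffs $p$.

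\emph{The event $\mathcal A_-$.} Let $V$ be the set of full colleges. By stability, a student matched in $V$ has her first choice in $V$. Hence $q|V|\le\sum_{k\in V}N_k$, which forces $V=\varnothing$. Everyone then gets her first choice, and $\bar\theta=0$.

\emph{The event $\mathcal A_+$.} Every college is full, since more than $q$ students list it first. By Chebyshev's inequality, we may discard an event of vanishing probability and assume that for each $k\le m$:
\begin{enumerate}
\item[(a)] at most $2q\epsilon_k^k=q\epsilon_{k+1}/2$ students of class $k$ are low at all of $1,\dots,k$;
\item[(b)] at least $3q\epsilon_k/4$ students of class $k$ are low at $k$ and, if $k\ge2$, high at $1$.
\end{enumerate}
Let $k$ be the smallest index with $p_k>\max I_k$, and let $k=m+1$ if there is none. We claim that $k=1$.

Suppose otherwise, and let $V=\{1,\dots,k-1\}$. A student of class $j\le k-2$ lists only colleges in $V$ and can afford $j+1$, so she is matched in $V$. A student of class $k-1$ lists the colleges of $V$ first, so she is matched in $V$ unless she is low at all of them. By (a), at least
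\[
(k-1)(q+\sqrt n)-q\epsilon_k/2
\]
students of classes below $k$ are matched in $V$. If $k=m+1$, this exceeds the capacity $(k-1)q$ of $V$, because $q\epsilon_{m+1}\le\sqrt n$. If $k\le m$, the students in (b) cannot afford $k$ but can afford $1$. They add at least $3q\epsilon_k/4$ students to $V$, and the capacity is again exceeded. This proves the claim.

Thus no class 1 student who is low at college 1 is matched there. Since college 1 is full, (b) gives
\[
n\bar\theta\ge q-(N_1-3q\epsilon_1/4)\ge3q\epsilon_1/4-2\sqrt n\ge q\epsilon_1/2
\]
for large $n$. The result follows from (\ref{gap}).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, N., and P. Somaini (2018): ``Demand Analysis Using Strategic Reports: An Application to a School Choice Mechanism,'' \emph{Econometrica}, 86, 391--444.

Arnosti, N. (2022): ``A Continuum Model of Stable Matching with Finite Capacities,'' arXiv:2205.12881.

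Ashlagi, I., Y. Kanoria, and J. D. Leshno (2017): ``Unbalanced Random Matching Markets: The Stark Effect of Competition,'' \emph{Journal of Political Economy}, 125, 69--98.

Azevedo, E. M., and J. D. Leshno (2016): ``A Supply and Demand Framework for Two-Sided Matching Markets,'' \emph{Journal of Political Economy}, 124, 1235--1268.

Balinski, M., and T. S\"onmez (1999): ``A Tale of Two Mechanisms: Student Placement,'' \emph{Journal of Economic Theory}, 84, 73--94.

Boucheron, S., G. Lugosi, and P. Massart (2013): \emph{Concentration Inequalities}. Oxford University Press.

Combes, R. (2015): ``An Extension of McDiarmid's Inequality,'' arXiv:1511.05240.

Grigoryan, A. (forthcoming): ``A Continuum Model as a Limit of Large Finite Matching Markets,'' \emph{Theoretical Economics}.

Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

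Holzman, R., and D. Samet (2014): ``Matching of Like Rank and the Size of the Core in the Marriage Problem,'' \emph{Games and Economic Behavior}, 88, 277--285.

Marton, K. (1986): ``A Simple Proof of the Blowing-Up Lemma,'' \emph{IEEE Transactions on Information Theory}, 32, 445--446.

Menzel, K. (2015): ``Large Matching Markets as Two-Sided Demand Systems,'' \emph{Econometrica}, 83, 897--941.

Sandholtz, W., and A. Tai (2026): ``Continuity of Stable Marriage Correspondences,'' arXiv:2610.17460.

Schwartz, J., and K. Song (2024): ``The Law of Large Numbers for Large Stable Matchings,'' \emph{Journal of Econometrics}, 241, 105742; arXiv:2101.00399.

van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.

Vijaykumar, S. (2021): ``Stability and Efficiency of Random Serial Dictatorship,'' arXiv:2110.07024.

Wang, B. (2026): ``Random Matching Markets with Correlated Preferences,'' arXiv:2603.24526.

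Warnke, L. (2016): ``On the Method of Typical Bounded Differences,'' \emph{Combinatorics, Probability and Computing}, 25, 269--299.

\endgroup
\end{document}
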